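# Which Discount Factors Explain a Preference?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what a teacher's preferences reveal about its discount factor. Algorithms that learn deterministic quantitative automata (DQAs) from preference queries are given the valuation function in advance. We define the *spectrum* of a preference as the set of discount factors for which some DQA, of any size and with real labels, reproduces the answer to every preference query. Spectra turn out to be nearly arbitrary: every nonempty $F_\sigma$ subset of $(0,1)$ with supremum below 1 is a spectrum. Thus one preference is explained by the factors 0.9 and 0.99 and no others, and another by exactly the rational factors below 0.99. In contrast, the only spectra with supremum 1 are $\{1\}$, $(0,1)$ and $(0,1]$, which completes the classification of $F_\sigma$ spectra. For rational labels and discount factor $1/d$ with $d\ge2$ an integer, the spectrum is a point or an interval starting at 0, and one can decide which.

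## 1 Introduction

Quantitative automata score a behavior by aggregating the labels of the states it visits [Chatterjee *et al.*, 2008]. They are a natural model of non-Markovian objectives, and the algorithm QUINTIC learns them from preference and equivalence queries [Hsiung *et al.*, 2024]. The learner searches over states, transitions and labels, but it is told the valuation function. For a discounted sum, this includes the discount factor $\gamma$.

A teacher who cannot supply numerical values is unlikely to know $\gamma$. Could it be recovered from the preferences? A competing explanation may use different labels and many more states, and may use its memory to imitate a different degree of patience. We therefore study the set of all factors that can explain a given preference, which we call its *spectrum*.

Simple examples suggest two possibilities. A teacher who trades present against future reward reveals $\gamma$. A teacher who ranks behaviors lexicographically reveals only that $\gamma$ is small. One might expect every spectrum to be a point or an initial interval.

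This expectation is correct when a finite automaton can perform the comparisons. In general it fails badly. A spectrum can be a finite set, a Cantor set, or any other nonempty countable union of closed sets (an $F_\sigma$ set), provided it stays away from 1.

Our results are (a) a construction that realizes each such set as a spectrum (Theorem 1), (b) an effective point-or-interval dichotomy for finite-state comparisons (Theorem 2), and (c) an exact list of the $F_\sigma$ sets that are spectra (Theorem 3).

## 2 Related Work

**Learning from Preferences.** REMAP learns Moore machines from comparisons [Hsiung *et al.*, 2025], and QUINTIC extends it to sums, discounted sums and products. Both fix the valuation. Skalse *et al.* [2023] describe the ambiguity that trajectory comparisons leave in a Markovian reward when $\gamma$ is given. Knox *et al.* [2022] observe that comparing returns of one-step segments says nothing about $\gamma$. We allow all comparisons and fix neither $\gamma$ nor the state space.

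**Uniqueness of Discounting.** The discount factor is unique in the classical model with a connected outcome space [Koopmans, 1960]. The closest work to ours is by Kettering and Kochov [2021], who prove uniqueness for discrete outcomes when preferences are stationary and sufficiently patient. In dynamic discrete choice, exclusion restrictions give finite identified sets [Abbring and Daljord, 2020]. Chambers and Echenique [2018] study the *incomplete* order given by unanimity over a set of discount factors. Our tests are unanimous comparisons of this kind. The difficulty is to embed them in a *complete* order on which all the chosen factors agree, while excluding automata of every size for the other factors. To our knowledge, the possible spectra have not been studied before.

**Comparators and Self-Similar Sets.** Discounted sums with factor $1/d$ can be compared by finite automata [Bansal *et al.*, 2022]. Lemma 6(b) is this known fact in our notation. We also borrow two ideas from fractal geometry. Lemma 5 stacks near-coincidences at a common scale, following Fraser *et al.* [2015], and Theorem 2 uses neighborhood types in the spirit of Ngai and Wang [2001].

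## 3 Problem Formulation

A DQA over a finite alphabet $\Sigma$ has a finite state set $Q$, an initial state $q_0$, transitions $\delta$, and labels $L:Q\to\mathbb R$. With discount factor $\gamma\in(0,1]$, it computes
$$V(w)=\sum_{j=0}^{|w|}\gamma^jL(\delta(q_0,w_{:j})),$$
where $w_{:j}$ is the prefix of length $j$. A *preference* is a total preorder $\succeq$ on $\Sigma^*$. The function $V$ *represents* it if $u\succeq v\iff V(u)\ge V(v)$ for all $u,v$.

**Definition 1 (Spectrum).** *The spectrum $\Gamma$ of a preference is the set of $\gamma\in(0,1]$ such that some DQA with discount factor $\gamma$ represents it.*

**Definition 2 (Growth Rate).** *Let $N(k)$ be the number of indifference classes among words of length at most $k$. The growth rate is $\rho=\limsup_k N(k)^{1/k}\ge1$.*

The case $\gamma=1$ covers the other three valuations of QUINTIC. It is summation, products of positive labels become sums under logarithms, and classification is a telescoping sum. A sum is determined by the number of visits to each state, so $1\in\Gamma$ implies $\rho=1$.

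### 3.1 Preliminaries

**Residuals.** The residual of $V$ at $u$ is $V^u(z)=\gamma^{-|u|}(V(uz)-V(u))$. Since $(V^u)^v=V^{uv}$, residuals are the states of a deterministic automaton. Call $V$ *$\gamma$-finite* if it has finitely many residuals.

The $\gamma$-finite functions are exactly those computed by DQAs with factor $\gamma$. In a DQA, $V^u$ depends only on the state reached by $u$. Conversely, label an initial state by $V(\varepsilon)$, and after reading $u\sigma$ use the state $(V^u,\sigma)$ with label $\gamma^{-1}V^u(\sigma)$.

Let $V$ be $\gamma$-finite with $\gamma<1$. Its residuals are bounded in absolute value by a constant $C$. So $V$ extends to infinite words, and words sharing a prefix of length $k$ have values within $2C\gamma^k$. For fixed $u$, $z$ and letter $\sigma$, the residuals at $u\sigma^n$ are eventually periodic, and hence
$$V(u\sigma^nz)=V(u\sigma^\omega)+\gamma^n\xi_n\quad\text{with }(\xi_n)\text{ eventually periodic}.\tag{1}$$

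**Loops.** A loop at a state is a word leading from that state to itself. Cutting a run at last visits factors any word as $z_0\sigma_1z_1\cdots\sigma_rz_r$. Here the $z_i$ are possibly empty loops, the $\sigma_i$ are letters, and $r$ is less than the number of states.

**Disjunctive Words.** An infinite word over a countable alphabet is *disjunctive* if every finite word occurs in it. Every finite word then occurs infinitely often. We use the following standard fact.

**Lemma 1.** *When a deterministic automaton with finitely many states reads a disjunctive word, there is a state $q$ such that every finite word is at some point read starting from $q$.*

*Proof.* Otherwise each state $q$ has a word $y_q$ never read from it. List the states as $q_1,\dots,q_n$, and put $z_0=\varepsilon$ and $z_i=z_{i-1}y_{\delta(q_i,z_{i-1})}$. The word $z_n$ is read from some $q_i$, which is impossible because of its prefix $z_i$. ∎

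**Dilation.** Slowing down the input lets us assume that discount factors are small.

**Lemma 2.** *If $\Gamma$ is a spectrum and $M\ge1$ is an integer, then $\{\gamma\in(0,1]:\gamma^M\in\Gamma\}$ is a spectrum over the same alphabet.*

*Proof.* Let $\pi$ keep the letters at positions $M,2M,\dots$, and rank $u$ against $v$ as $\pi(u)$ is ranked against $\pi(v)$. If $V$ is a $\gamma^M$-finite representation of the old preference, then $V\circ\pi$ is a $\gamma$-finite representation of the new one. Conversely, let $\iota$ repeat each letter $M$ times. A $\gamma$-finite representation $W$ of the new preference gives the $\gamma^M$-finite representation $W\circ\iota$ of the old one. ∎

**A Universal Series.** Finitely many labels give power series with bounded coefficients. One extra label will give us access to all integer polynomials.

**Lemma 3.** *There is a power series $y(t)$ with coefficients in $\{0,\pm1\}$ and $y(0)=0$ such that every nonzero $f\in\mathbb Z[t]$ satisfies*
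$$t^df=gy+h$$
*for some $d\ge0$, some polynomial $g$ with coefficients in $\{0,1\}$, and some series $h$ with coefficients in $\{0,\pm1\}$.*

*Proof.* Enumerate the polynomials, and add one block to $y$ for each. Write $f=\sum_{i=1}^M\chi_it^{e_i}$ with $\chi_i=\pm1$, allowing repeated exponents. Choose an integer $B$ exceeding the degrees of $f$, of all earlier blocks, and of all earlier $g$. Set
$$a_i=2^iB,\qquad d=2a_M,\qquad g=\sum_it^{a_i},\qquad\text{block}=\sum_i\chi_it^{d-a_i+e_i}.$$
The exponents of the block are more than $B$ apart from each other and from all earlier exponents. So $y$ has the required coefficients.

Expand $gy$ into products of monomials. The products of $t^{a_i}$ with the $i$th monomial of its own block sum to $t^df$. It remains to check that the other products have pairwise distinct exponents.

- Products with earlier blocks have distinct exponents below $a_M+B$.
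- The other products with its own block have exponents $d+a_j-a_i+e_i\ge a_M+2B$ with $i\ne j$. These are distinct because the integers $2^j-2^i$ are distinct and $0\le e_i<B$.
- An exponent in a later block is farther than $\deg g$ from every other exponent of $y$, so its products collide with nothing. ∎

**Regular Preferences.** Add a stop letter to form $\Delta=\Sigma\cup\{\#\}$, and rank a word over $\Delta$ by its prefix before the first $\#$. This does not change the spectrum, and $\Delta^k$ has $N(k)$ indifference classes. Let $\mathbf{prefQ}(u,v)\in\{1,0,-1\}$ record how $u$ compares with $v$.

A preference is *regular* if a finite automaton computes $\mathbf{prefQ}$ by reading both words in lockstep, padded with $\#$. Equivalently, the *comparison functions* $(z,z')\mapsto\mathbf{prefQ}(uz,vz')$, for $u,v\in\Delta^*$ with $|u|=|v|$, form a finite set.

## 4 The Pointer Automaton

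Fix a nonempty $F_\sigma$ set $K\subseteq(0,10^{-3}]$, and write it as a union of compact sets $K_1\subseteq K_2\subseteq\cdots$. For each $\theta\in K$ we build a $\theta$-finite function $V_\theta$. All these functions will represent the same preference.

One label of the automaton stores an infinite list of tests in its base-$\theta$ expansion. A family of *pointer* words exposes the tests one at a time, and each test is an inequality that holds throughout $K$. Three more labels allow a single comparison to test a signed sum of eight independently chosen words.

### Tracks and Constants

The digits $0,1,2,3$ have weights $0,\,1,\,2+y(\theta),\,3$. A *level-1 word* is a finite or infinite digit sequence $X$, with value $[X]=\sum_{i\ge1}\theta^i\,\mathrm{weight}(X_i)$.

For $j\le3$, a *level-$(j+1)$ word* is a pair $(X,Y)$ of level-$j$ words of equal length, with value $[X]-[Y]$. A level-$j$ word is therefore a stack of $2^{j-1}$ signed *tracks* $X^{(i)}$, which we read column by column. The first track is positive. Level 4 has four tracks of each sign, so $|[X]|\le13\theta$ at every level. A word is *plain* if it does not contain the digit 3.

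For $j=1,2,3$, fix a disjunctive word $\Pi_j$ over the plain level-$j$ columns. Require its first column to have 1 on the first track and 0 elsewhere. Define
$$c_j=[\Pi_j]/\theta\quad(j\le3),\qquad c_4=1,\qquad 
c_5(n)=\begin{cases}1/2&\text{if }n=2^i,\ i\ge1,\ \theta\notin K_i,\\ 1&\text{otherwise.}\end{cases}$$
Then $|c_j-1|\le13\theta$ for $j\le4$. For each $\theta\in K$, only finitely many $n$ have $c_5(n)\ne1$.

An *address* is a binary word with at most five 1s and no letters after a fifth 1. If its 1s are at positions $k_1<k_2<\cdots$, its value is $\langle s\rangle=\sum_jc_j\theta^{k_j}$, where $c_5$ means $c_5(k_5-k_4)$.

### Tests

A test is a triple $(x,s,\chi)$ consisting of a finite plain word, a binary word and a sign $\chi=\pm1$.

**Definition 3 (Tests).** *In a level-4 test, $x$ has level 4 and $s=10^{n-1}1$ for some $n\ge1$. The first $n+1$ columns of $x$ carry $s$ on the first track and 0 elsewhere. We require*
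$$\chi\big([X]-\theta-c_5(n)\theta^{n+1}\big)>0$$
*for every $\theta\in K$ and every infinite extension $X$ of $x$, plain or not.*

*For $j=3,2,1$, the level-$j$ tests are the triples $(px,\,10^{|p|-1}s,\,\chi)$ such that $((x,x'),s,\chi)$ is a level-$(j+1)$ test, $p$ is nonempty, and $px'$ is a prefix of $\Pi_j$.*

Tests of both signs exist at level 4: take $n=1$ and a third column with a single 1 on a track of sign $\chi$. By disjunctivity, each level-$(j+1)$ test yields level-$j$ tests with arbitrarily long $p$.

If $\Pi_j=pY$, then $[pX]=c_j\theta+\theta^{|p|}[(X,Y)]$. Apply this identity three times. For a level-1 test $(x,s,\chi)$, any infinite extension $X$ of $x$, and any $\theta\in K$, we obtain
$$[X]=\sum_{j\le4}c_j\theta^{k_j}+(1+r)\theta^{k_5},\quad |r|\le13\theta,\qquad\text{and}\qquad\chi\big([X]-\langle s\rangle\big)>0,\tag{2}$$
where $k_1<\dots<k_5$ are the positions of the 1s in $s$.

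### The Automaton

Take a disjunctive sequence of level-1 tests. Replace each test $(x,s,\chi)$ by the block $3x$, and call the resulting digit sequence $\tau$. Its 3s mark exactly the beginnings of blocks.

Over the alphabet $\{0,1,2,3,\diamond,b\}$, define $V_\theta$ on three kinds of words. Here $w$ is a finite digit sequence, $s$ is an address, and $k\ge1$.

| Kind | Word | Value of $V_\theta$ |
|---|---|---|
| main | $w$ | $[w]$ |
| side | $w\diamond s$ | $[w]+\theta^{\lvert w\rvert+1}(7+\langle s\rangle)$ |
| pointer | $b^k$ | $[\tau]+4\theta^k$ |

Every other word takes the value of its longest prefix of one of these kinds.

The function $V_\theta$ is $\theta$-finite. All nonempty main words have the same residual, and so do all pointers. A side word's residual depends only on the number of 1s in its address and on the distance from the fourth 1. This distance matters only up to a bound depending on $\theta$. The remaining words have residual zero.

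**Lemma 4.** *All the functions $V_\theta$ with $\theta\in K$ represent the same preference $\succeq_K$.*

*Proof.* We assign each word of the three kinds a code that does not depend on $\theta$. A main word has code $w0^\omega$, and a side word has code $w7s0^\omega$. For the pointer $b^k$, write $\tau=waX$ with $|w|=k-1$. If $a\ne3$, its code is $w\,(a+4)\,0^\omega$. If $a=3$ begins the block of $(x,s,\chi)$, its code is $w7s0^\omega$.

By the definitions and (2), each value has the form $\sum_i\theta^iv_i$ with $v_i\in[0,7]$, where:

- A code symbol 0 has coefficient 0.
- Every other coefficient is within $0.02$ of its symbol, except that a fifth 1 may have coefficient $1/2$. The only alternative symbol at that position is 0.
- The coefficient $v_i$ is determined by $\theta$ and the first $i$ code symbols, except at the last nonzero symbol of a pointer. Any code agreeing with a pointer's code through that symbol equals it.

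Suppose two codes first differ at position $i$. Their earlier coefficients agree, and their $i$th coefficients differ by at least $1/2$ in the direction of the symbols. Later positions contribute at most $7\theta^{i+1}/(1-\theta)<\theta^i/2$. So distinct codes are ranked lexicographically.

Equal codes have equal values, except for a pointer and the side word of its test. By (2), the pointer's value minus the side word's value has sign $\chi$. None of these comparisons depends on $\theta$. ∎

## 5 Theoretical Guarantees

We first show that no factor outside $K$ explains $\succeq_K$. We then prove the restrictions on spectra and combine the two.

**Theorem 1 (Universality).** *Every nonempty $F_\sigma$ set $K\subseteq(0,1)$ with $\sup K<1$ is the spectrum of a preference over six letters.*

*Proof.* By Lemma 2, we may assume $K\subseteq(0,10^{-3}]$. Lemma 4 shows that the spectrum of $\succeq_K$ contains $K$. Let $W$ be any $\gamma$-finite representation of $\succeq_K$. The binary main words of length $k$ have $2^k$ distinct values, so $\gamma<1$. We prove that $\gamma\in K$.

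*Step 1: fixed residuals pass all tests.* We prove the following for $j=1,\dots,4$.

> $(P_j)$ There are a constant $\kappa$, residuals $U_i$ of $W$ at main words, and a $\gamma$-finite function $S$ with this property. Put $F(X)=\kappa+\sum_i\pm U_i(X^{(i)})$, using the signs of the level-$j$ tracks. Then for every level-$j$ test $(x,s,\chi)$, some infinite extension $X$ of $x$ satisfies $\chi(F(X)-S(s))\ge0$.

Suppose the block of $(x,s,\chi)$ starts at position $k$, so that $\tau=w3X$ with $|w|=k-1$. Then $\chi(W(b^k)-W(w\diamond s))>0$. As $k\to\infty$, these two values tend to $W(b^\omega)$ and $W(\tau)$. Both signs occur infinitely often, so $W(b^\omega)=W(\tau)$. It follows that
$$W(b^k)-W(w\diamond s)=\gamma^k\big(\kappa+W^{w3}(X)-W^{w\diamond}(s)\big),$$
where $\kappa=\gamma^{-1}(W^w(3)-W^w(\diamond))-W^{b^k}(b^\omega)$.

The data $\kappa$, $W^{w3}$ and $W^{w\diamond}$ depend only on the pair $(W^w,W^{b^{k-1}})$. This pair is the state of a finite automaton reading the sequence of tests. Lemma 1 gives one state from which every test is read, proving $(P_1)$.

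Now assume $(P_j)$ with $j\le3$. Take a level-$(j+1)$ test $((x,x'),s,\chi)$. Write $\Pi_j=pY$, with $p$ nonempty and $Y$ extending $x'$, and put $z=10^{|p|-1}$. Some extension $X$ of $x$ satisfies
$$\chi\big(F(pX)-S(zs)\big)\ge0.$$
Letting $|p|\to\infty$ for a test of each sign gives $F(\Pi_j)=S(10^\omega)$. In other words, $F(pY)=S(z0^\omega)$ for every such factorization. Subtract this equality and divide by $\gamma^{|p|}$ to get
$$\chi\Big(S^z(0^\omega)+\sum_i\pm U_i^{p^{(i)}}(X^{(i)})-\sum_i\pm U_i^{p^{(i)}}(Y^{(i)})-S^z(s)\Big)\ge0.$$
This has the form required by $(P_{j+1})$, with extension $(X,Y)$. The residuals involved form the state of a finite automaton reading $\Pi_j$ after its first column. By Lemma 1, we can choose $p$ for every $x'$ so that this state is always the same. This proves $(P_{j+1})$.

*Step 2: valid inequalities transfer to $W$.* Fix the data of $(P_4)$. Besides the first track, reserve one *spare* track of each sign. This leaves two positive and three negative *working* tracks.

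An *$n$-probe* is an infinite plain level-4 word whose first track is $10^{n-1}10^\omega$, whose spare tracks are zero, and whose working tracks vanish through position $n+1$. For such a word $X$, let $P_\theta(X)$ and $P_W(X)$ be the signed sums of $[X^{(i)}]$ and of $U_i(X^{(i)})$ over the working tracks. Put
$$\Phi(n)=\kappa+U_1(10^{n-1}10^\omega)-S(10^{n-1}1).$$
Appending 0 to a main word preserves its rank, so $U_i(0^\omega)=0$. We claim that
$$\chi\big((1-c_5(n))\theta^{n+1}+P_\theta(X)\big)\ge0\ \text{ for all }\theta\in K
\quad\Longrightarrow\quad\chi\big(\Phi(n)+P_W(X)\big)\ge0.\tag{3}$$

To see this, truncate $X$ after $m>n+1$ columns, and put a 1 at position $m$ of the spare track of sign $\chi$. Every extension $X'$ of the result satisfies $\chi([X']-[X])\ge\theta^m(1-26\theta)>0$. Under the premise of (3), we have therefore formed a level-4 test. Apply $(P_4)$ and let $m\to\infty$.

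*Step 3: the residuals are linear.* Suppose $n\notin\{2,4,8,\dots\}$, so that $c_5(n)=1$. Applying (3) with both signs and zero working tracks gives $\Phi(n)=0$. By (1), $\Phi(n)$ is a constant plus $\gamma^n$ times an eventually periodic sequence. Every infinite arithmetic progression contains infinitely many of these $n$. Hence
$$\Phi(n)=0\quad\text{for all sufficiently large }n.\tag{4}$$

For a 1-probe, (3) shows that if $P_\theta(X)$ vanishes identically, then $P_W(X)=0$. Placing the same word on two working tracks of opposite sign shows that all five working residuals agree on plain words beginning with $00$. Call their common restriction $U$.

Next, place two words with disjoint supports on the positive working tracks, and their superposition on a negative one. This shows that $U$ is additive over disjoint supports. By continuity,
$$U(X)=\sum_{k:\,X_k=1}a_k+\sum_{k:\,X_k=2}a_k'$$
for numbers $a_k,a'_k$ with $k\ge3$. Since $w0^{k-1}1\succ w$ for main words $w$, we have $a_k>0$. By (1), $a_k=\gamma^k\xi_k$ with $(\xi_k)$ positive and eventually periodic.

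For a series divisible by $t^3$ and with bounded coefficients, define $\Lambda(\sum h_kt^k)=\sum h_ka_k$. Let $g$ be a polynomial with coefficients in $\{0,1\}$ and $h$ a series with coefficients in $\{0,\pm1\}$, both divisible by $t^{n+2}$. Form an $n$-probe $X(g,h)$ as follows:

- Write $g$ with the digit 2 on one positive working track, and with the digit 1 on two negative ones.
- Write the positive and negative parts of $h$, with the digit 1, on the remaining positive and negative working tracks.

Then $P_\theta=g(\theta)y(\theta)+h(\theta)$ and $P_W=\sum_kg_k(a_k'-2a_k)+\Lambda(h)$. Taking $n=1$, $g=t^k$ and $h=-t^ky$ gives $a'_k-2a_k=\Lambda(t^ky)$. Therefore, for every $n$,
$$P_\theta(X(g,h))=(gy+h)(\theta),\qquad P_W(X(g,h))=\Lambda(gy+h).\tag{5}$$

*Step 4: excluding other factors.* By (4), there is $n=2^i$ with $i\ge1$ and $\Phi(n)=0$. Suppose $\gamma\notin K_i$. Choose rationals $c<\gamma<c'$ with $[c,c']\cap K_i=\emptyset$. A positive multiple $f\in\mathbb Z[t]$ of $(t-c)(t-c')$ is positive on $K_i$ and negative at $\gamma$.

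Write $t^df=gy+h$ by Lemma 3. For $m\ge n+2$, the $n$-probe $X(t^mg,t^mh)$ satisfies the premise of (3) with $\chi=1$:

- If $\theta\in K_i$, then $c_5(n)=1$ and $P_\theta=\theta^{m+d}f(\theta)>0$.
- If $\theta\in K\setminus K_i$, then $c_5(n)=1/2$ and $|P_\theta|\le13\theta^{n+2}<\theta^{n+1}/2$.

By (3) and (5), $\Lambda(t^{m+d}f)\ge0$. Thus $\sum_jf_j\gamma^j\xi_{k+j}\ge0$ for all large $k$. Summing over one period of the positive sequence $\xi$ gives $f(\gamma)\ge0$, a contradiction. Hence $\gamma\in K_i\subseteq K$. ∎

The restrictions on spectra rest on two lemmas.

**Lemma 5 (Growth Bound).** *If $\Gamma$ has more than one element, then $\Gamma\subseteq(0,1/\rho]$.*

*Proof.* Let $V$ and $W$ be representations with factors $\gamma$ and $\eta$, and suppose $\gamma\rho>1$. Then $\rho>1$, so $\gamma,\eta<1$. We show that $\gamma=\eta$.

Use the automaton with states $(V^u,W^u)$. Let $n_q(k)$ count the values of the $V$-residual at $q$ on loops of length $k$ at $q$. If every $n_q(k)$ were $O(\gamma^{-k})$, the loop factorization would give $N(k)\le\mathrm{poly}(k)\gamma^{-k}$. So $\gamma^kn_q(k)$ is unbounded for some $q$. Replace $V$ and $W$ by their residuals at $q$, which still order words identically.

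A *switch* is a pair $(u,v)$ of equal-length loops at $q$ with *gain* $V(u)-V(v)>0$. Since $V$ is bounded, the pigeonhole principle gives switches whose gain divided by $\gamma^{|u|}$ is arbitrarily small.

Fix one switch $E_0$, of length $\ell$, and rescale $V$ and $W$ so that its gain is 1 under both. Measure time in units of $\ell$, and put $\alpha=\gamma^\ell$ and $\beta=\eta^\ell$. Loop lengths modulo $\ell$ form a group. Appending a common loop of bounded length therefore gives any switch an integer duration $k$.

Define the *delay* $n$ of a switch by $\alpha^{n+1}<\text{gain}\le\alpha^n$. The differences $n-k$ are unbounded above. We may schedule switches in disjoint time intervals, filling idle time with a common loop of length $\ell$. A switch starting at time $T$ contributes its gain times $\alpha^T$ to the $V$-difference of the resulting two words, and similarly for $W$.

If $n\ge k$, schedule the switch at time 0 and the reverse of $E_0$ at time $n$ or $n+1$. Agreement of signs shows that the switch's $W$-gain lies in $(\beta^{n+1},\beta^n]$.

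Given $m,j\ge1$, choose switches $E_m,\dots,E_1$ in turn with $n_m-k_m\ge j$ and $n_i-k_i\ge n_{i+1}$. Put $T=n_1$. Start $E_i$ at time $T-n_i$, and the reverse of $E_0$ at time $T-j$. These intervals are disjoint. The $V$-difference exceeds $m\alpha^{T+1}-\alpha^{T-j}$, while the $W$-difference is at most $m\beta^T-\beta^{T-j}$. Hence $m\alpha^{j+1}\ge1$ implies $m\beta^j>1$.

Taking $m=\lceil\alpha^{-j-1}\rceil$ gives $2\beta^j>\alpha^{j+1}$ for every $j$, so $\beta\ge\alpha$. The same schedules with the roles exchanged give $\alpha\ge\beta$. ∎

Now let $V$ be a $\gamma$-finite representation over $\Delta$, with $\gamma<1$. Words $u,v\in\Delta^k$ *overlap* unless all extensions of one are strictly preferred to all extensions of the other. Their *offset* is $o(u,v)=\gamma^{-k}(V(u)-V(v))$. Overlapping words have $|o|\le2C$, and their equal-length prefixes also overlap. For $|z|=|z'|=j$,
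$$o(uz,vz')=\gamma^{-j}\big(o(u,v)+V^u(z)-V^v(z')\big).\tag{6}$$

**Lemma 6 (Offsets).** *(a) The preference is regular if and only if overlapping pairs have finitely many offsets. It is regular if (b) the labels are rational and $1/\gamma$ is an integer, or (c) $\rho=1$.*

*Proof.* (a) A comparison function is constant for a non-overlapping pair. Otherwise it is determined by $V^u$, $V^v$ and the offset. This proves sufficiency.

Conversely, suppose the preference is regular. Let the *type* of a pair consist of its comparison function and its two residuals. There are finitely many types, say $M$. Call a pair *persistent* if it has overlapping extensions of every length.

Two persistent pairs of the same type remain overlapping under the same extensions. By (6), the difference of their offsets is then multiplied by $\gamma^{-j}$ and stays bounded, so it is zero. Thus persistent pairs have finitely many offsets.

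An overlapping pair of length at least $M$ repeats a type among its last $M+1$ prefix pairs. Pumping shows that it extends a persistent pair by at most $M$ letters. Equation (6) now leaves finitely many offsets.

(b) If the labels have common denominator $D$, the offsets of overlapping pairs lie in $D^{-1}\mathbb Z\cap[-2C,2C]$.

(c) Equal-length loops $z,z'$ at a state $q$ must have the same residual value. Otherwise, for large $M$, concatenating $m$ blocks from $\{zz^M,z'z^M\}$ gives $2^m$ values, so $\rho>1$. Comparing $z^{|z'|}$ with $z'^{|z|}$ for arbitrary loops now shows that each loop $z$ at $q$ has value $\lambda_q(1-\gamma^{|z|})$, for a constant $\lambda_q$.

Read two words in lockstep. By (6), a loop of length $j$ at the state pair $(p,q)$ multiplies $o+\lambda_p-\lambda_q$ by $\gamma^{-j}$. From a given offset, loops therefore reach only finitely many offsets in $[-2C,2C]$. Induction along the loop factorization, which has boundedly many factors, finishes the proof. ∎

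**Theorem 2 (Regular Dichotomy).** *If a regular preference has nonempty spectrum, then either $\Gamma$ is a single point or*
$$(0,1/\rho)\subseteq\Gamma\subseteq(0,1/\rho].$$
*Given a DQA with rational labels and factor $1/d$, for an integer $d\ge2$, one can decide which case holds and compute $\rho$.*

*Proof.* We may assume there is a representation $V$ with factor $\gamma<1$. A *cut of depth $k$* partitions $\Delta^k$ into nonempty lower and upper parts, such that all extensions of upper words are strictly preferred to all extensions of lower words. There are fewer than $N(k)$ such cuts. Place an arbitrary word $w$ on the side containing the length-$k$ prefix of $w\#^k$.

*Case 1: some pair $x\prec x'$ is separated by no cut.* Take any representation with factor $\eta<1$. For large $k$, its consecutive values on $\Delta^k$ between those of $x$ and $x'$ differ by $O(\eta^k)$, since a larger gap would give a separating cut. Thus $N(k)=\Omega(\eta^{-k})$, and $\eta\ge1/\rho$. In particular $\rho>1$, so $1\notin\Gamma$. By Lemma 5, $\Gamma$ is a single point.

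*Case 2: every strictly ordered pair is separated by a cut.* Fix $\eta\in(0,1/\rho)$. Let $r_k(w)$ count the depth-$k$ cuts with $w$ on the upper side, and define
$$W(w)=\sum_{k\ge0}\eta^kr_k(w).$$
The series converges. Each $r_k$ is monotone in the preference, and some $r_k$ distinguishes each strictly ordered pair. So $W$ represents the preference. We show that it is $\eta$-finite.

For $u\in\Delta^k$,
$$W^u(z)=\sum_{j\ge1}\eta^j\big(r_{k+j}(uz)-r_{k+j}(u)\big).$$
The $j$th difference counts the depth-$(k+j)$ cuts separating $u$ from $uz$, with the sign of $V^u(z)$.

Let $Z$ be the set of words in $\Delta^{k+j}$ whose length-$k$ prefix overlaps $u$. Any other word in $\Delta^{k+j}$, together with its extensions, lies entirely above or entirely below the extensions of $u$. Its side in a separating cut is therefore forced. Conversely, a partition of $Z$ that has the cut property and separates $u$ from $uz$ extends to a cut by these forced choices, by transitivity.

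It suffices, then, to count such partitions of $Z$. Their number is determined by $j$, $z$ and the *neighborhood*
$$\Big(V^u,\ \{(o(v,u),V^v):v\text{ overlaps }u\}\Big).$$
Indeed, these data give the normalized values of all extensions of words in $Z$, and words with identical values lie on the same side. By Lemma 6(a), there are finitely many neighborhoods. Hence $W$ is $\eta$-finite, and $(0,1/\rho)\subseteq\Gamma$. Lemma 5 gives the other inclusion.

*Effectiveness.* Tracking the offsets from Lemma 6(b) constructs a lockstep automaton for $\succeq$. Relations that are first-order definable from relations recognized in lockstep are themselves effectively so recognized, and first-order sentences about them are decidable [Khoussainov and Nerode, 1995].

Cuts persist at greater depths. So Case 2 says that for all $x\prec x'$, there is a word $v$ with $|v|\ge|x|,|x'|$ and $x\preceq v\prec x'$ such that $\{u\in\Delta^{|v|}:u\preceq v\}$ is the lower part of a cut. This is a first-order sentence in $\succeq$, the prefix order and length comparison.

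Likewise, the shortlex-least members of the indifference classes form an effectively regular language, with $N(k)$ words of length at most $k$. Thus $\rho$ is the larger of 1 and the spectral radius of its trimmed deterministic automaton. ∎

**Theorem 3 (Classification).** *The spectra with supremum 1 are exactly $\{1\}$, $(0,1)$ and $(0,1]$. Consequently, a nonempty $F_\sigma$ set $K\subseteq(0,1]$ is a spectrum if and only if $\sup K<1$ or $K$ is one of these three sets.*

*Proof.* Suppose $\sup\Gamma=1$ and $\Gamma\ne\{1\}$. Then $\Gamma$ has at least two elements, so Lemma 5 gives $\rho=1$. The preference is regular by Lemma 6(c), and Theorem 2 gives $(0,1)\subseteq\Gamma$.

All three sets occur over $\{a,b\}$.

- Ranking words by length gives $(0,1]$, using the label 1 everywhere.
- Rank the words beginning with $b$ equally and above all others, and rank the others by length. Every $\gamma<1$ works, because the discounted length is bounded. With $\gamma=1$, the increasing values $V(a^k)$ have finitely many possible increments and eventually exceed $V(b)$. The spectrum is $(0,1)$.
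- Ranking words by their number of $a$s gives $\{1\}$. Here $V(b^ka)-V(b^k)$ must be a positive constant, whereas discounting makes it tend to 0.

Theorem 1 supplies the remaining sets. ∎

## 6 Examples

**An Interval.** On the alphabet $\{-1,1\}$, the functions $\sum_j\gamma^jw_j$ induce the same order, without ties, for all $\gamma\le1/2$. Here $\rho=2$, so the spectrum is $(0,1/2]$. The bound in Lemma 5 is attained.

**A Point.** Take $\gamma=9/10$ and labels in $\{0,\dots,9\}$. A nonzero integer polynomial vanishing at $9/10$ has leading coefficient divisible by 10. Distinct label sequences of equal length therefore have distinct values. If the number of label sequences of the automaton grows at a rate above $10/9$, its spectrum is $\{9/10\}$.

**Disconnected Sets.** Theorem 1 gives a preference with spectrum $\{0.9,0.99\}$. Two DQAs with effective horizons 10 and 100 then agree on every preference query, while no DQA with horizon 20 agrees with them. The theorem also gives the spectrum $\mathbb Q\cap(0,0.99)$. For that preference, the feasible and the infeasible factors are both dense in $(0,0.99)$.

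## 7 Limitations and Conclusion

Theorem 1 uses finitely many real labels for each factor. Theorem 2 shows that rational labels cannot give irregular spectra when the factor is $1/d$. We do not know whether they can for other rational factors. Our construction would need a rational number with an aperiodic expansion in a small rational base, which is the kind of difficulty that underlies the target discounted-sum problem [Boker *et al.*, 2015]. We also leave open whether a spectrum can fail to be $F_\sigma$, and when the endpoint $1/\rho$ in Theorem 2 is included.

A learner that is not told the discount factor cannot assume that the factors consistent with the teacher form an interval, or even a closed set. Away from 1, every nonempty $F_\sigma$ pattern of ambiguity can survive all preference queries. Regularity of the comparisons restores the expected choice between a point and an interval.
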